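# Query Learning of Two-Class Feature Set Partitioning Classifiers with an Unknown Partition

Claude

*Autonomous unpublished manuscript*

**Keywords**

Feature Set Partitioning, Ensemble Learning, Decision Trees, Naïve Bayes Combination, Membership Queries

**Abstract**

Feature set partitioning classifies an instance by combining decision trees that use disjoint subsets of the features. This paper shows that, for two classes and noise-free labels, such a classifier can be learned from queries without knowing the partition. For $n$ features with at most $q$ values each and trees with at most $s$ leaves, a deterministic algorithm learns the classifier exactly from membership and equivalence queries in time $(nq)^{O(\log s)}$. The time is polynomial for trees of bounded rank. The number of trees and their real leaf values are unrestricted, so the naïve Bayes combination is included. Random examples from any distribution can replace the equivalence queries, at the price of a small error. The output is a classifier, not a partition. Assuming quasi-polynomially secure signatures and exponential hardness of learning with errors, the exponent is optimal for $q=2$ and $s=n$ up to a factor $O((\log\log n)^2)$. For binary features we also show that a known partition permits polynomial time, and that letting each feature appear in two trees makes the problem as hard as learning DNF with queries.

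## 1. Introduction and Motivation

A classification problem with many features can often be broken into several problems with few features. Feature set partitioning follows this idea. It divides the features into mutually exclusive subsets, builds a decision tree on each subset, and combines the trees. Rokach [1] proposed this methodology as a response to the curse of dimensionality. He bounded the VC dimension of the resulting ensembles and searched for a good partition with a genetic algorithm.

A VC bound limits the number of examples needed, but not the amount of computation. There are $2^{\Theta(n\log n)}$ partitions of $n$ features, and a heuristic search carries no guarantee. A basic question is therefore left open: does mutual exclusiveness make an ensemble computationally easier to learn when both the partition and the distribution are unknown?

As an example of the difficulty, consider a machine with four binary warning lights, which is faulty when $a_1a_2=1$ or $a_3a_4=1$. This rule can be written as $2a_1a_2+a_3+a_4>1.5$, using the partition $\{a_1,a_2\},\{a_3\},\{a_4\}$. By symmetry it can also use $\{a_1\},\{a_2\},\{a_3,a_4\}$. It cannot use four singletons, since it is not linearly separable. Thus some features must be grouped, yet no particular pair must be. Even the complete truth table does not determine the partition.

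The aim of this work is to answer the question for a learner that may ask for the class of an instance of its choice. The teacher might be an expert, a simulator, or an existing classifier. For two classes and noise-free labels, we show that an entire mutually exclusive ensemble can be learned in time $(nq)^{O(\log s)}$. For binary features, this has the same order of exponent as the best known bound for learning a *single* tree from examples. For binary features and polynomial-size trees, the best earlier bound known to us is $2^{\tilde O(\sqrt n)}$.

The algorithm does not search over partitions. It learns to simplify an instance, step by step, without changing its class, until the instance reaches a region where the ensemble is the sign of a low-degree polynomial.

Section 2 reviews related work and Section 3 formulates the problem. Section 4 presents the algorithm. Section 5 examines what changes when the partition is known or the subsets overlap, and gives the lower bound. Section 6 concludes. All proofs are in the appendix.

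## 2. Related Works

The relevant literature concerns three subjects:

- finding a partition of the features;
- learning trees, ensembles and read-once formulas;
- computational limits on learning.

We discuss these in turn and then state the contribution of this paper.

### 2.1 Finding a partition

Rokach and Maimon [2] searched for a partition by hill climbing, and Rokach [1] by a genetic algorithm. The latter paper calls a partition *classification-preservation* if the naïve Bayes combination of the true subset posteriors gives the optimal class on the support of the distribution.

Bogdanov and Wang [3] gave algorithms with guarantees for decomposing a function into a sum over disjoint variables. They assume a product distribution and access to the value of the sum. In classification only its sign is observed.

### 2.2 Trees, ensembles and read-once formulas

The bounds in this subsection are for binary features. Ehrenfeucht and Haussler [4] learn one tree of rank $\rho$ from examples in time $n^{O(\rho)}$, and hence a tree with $s$ leaves in time $n^{O(\log s)}$; see also Blum [5]. Bshouty [6] learns one tree in polynomial time in Angluin's query model [7]. These results do not extend directly to ensembles, since merging $\omega$ trees can produce $s^\omega$ leaves.

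An ensemble of trees of depth $l$ is a polynomial threshold function of degree $l$, so linear programming learns it in time $n^{O(l)}$. This handles shallow trees. It fails for deep, unbalanced ones: even a disjunction of disjoint conjunctions can require degree $\Omega(n^{1/3})$ [8]. For polynomial-size trees of arbitrary depth, the algorithm of Hellerstein and Servedio [9] for sparse polynomial thresholds gives time $2^{\tilde O(\sqrt n)}$, without queries. Faster query algorithms for DNF and related classes [10, 11] assume a uniform or product distribution.

The closest work on disjoint features concerns read-once formulas. Polynomial-time query algorithms are known for AND/OR gates [12], unweighted threshold gates [13], gates of constant fan-in or symmetric gates [14], and nonoverlapping perceptron networks [15]. In those models each subset contributes one bit, computed by a formula of the same restricted kind. Here a subset contributes a real number, computed by an arbitrary tree.

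### 2.3 Computational limits

The best known distribution-free bound for polynomial-size DNF is $2^{\tilde O(n^{1/3})}$ [16]. Using queries, Alman *et al.* [17] obtain quasi-polynomial time when all terms have the same length. Without queries, read-once DNF is as hard as general DNF [18]. Since a read-once DNF is a mutually exclusive ensemble, removing the queries from our result would give a polynomial-time algorithm for DNF.

Angluin and Kharitonov [19] used digital signatures to make membership queries useless. Vardi [20] proved nearly tight lower bounds for learning juntas from examples, assuming hardness of learning with errors (LWE). Our lower bound uses both works.

### 2.4 Originality and contribution

For two classes and noise-free labels, this paper contributes:

- A query algorithm for mutually exclusive ensembles with an unknown partition and arbitrary real leaf values (Theorem 1). Its main ingredient is a rule that selects a class-preserving simplification without knowing the class (Lemma 4).
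- A conditional lower bound showing that the exponent is nearly optimal (Theorem 3). Its main ingredient is a way of hiding copies of a variable in different subsets.
- Two simpler results that isolate the roles of knowing the partition and of disjointness (Theorems 2 and 4).

Several tools are borrowed. Lemma 1 adapts the rank argument of [4, 5]; its interpolation part is a version of a standard fact about small point sets. Moving a counterexample toward a minimal instance is familiar from monotone DNF learning [6, 7]. Maintaining the span of certified examples is the closure method used in [21]. Theorem 2 uses contexts and representatives in the manner of [22], and Theorem 4 uses the standard device of copying variables [18, 19].

## 3. Problem Formulation

Let $A=\{a_1,\dots,a_n\}$ be the input features, with $dom(a_i)=\{0,\dots,q_i-1\}$ and $2\le q_i\le q$. The numbering of categorical values is arbitrary. The instance space is $X=dom(a_1)\times\dots\times dom(a_n)$, and the classes are $-1$ and $+1$. The projection of $x$ onto $G\subseteq A$ is $\pi_Gx$. Logarithms are to base 2.

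Each internal node of a decision tree makes a test of the form "$x_i\in E$", where $E\subseteq dom(a_i)$. Multiway splits can be replaced by such tests without changing the number of leaves. A tree is *oblivious* (an ODT) if all internal nodes on a level test the same feature. As in [1], its leaves may lie on different levels.

The *rank* of a leaf is 0. A tree whose subtrees have ranks $r_0,r_1$ has rank $\max(r_0,r_1)$ if $r_0\ne r_1$, and $r_0+1$ otherwise. Thus a conjunctive rule or a list of single-feature tests has rank at most 1, whatever its length. We use three standard properties, each immediate by induction:

- A tree with $s$ leaves has rank at most $\log s$.
- Fixing the values of some features does not increase the rank.
- Replacing the leaves of a tree of rank $r$ by trees of rank at most $r'$ gives rank at most $r+r'$.

**Definition 1: Mutually Exclusive Forest**

*A mutually exclusive forest consists of disjoint subsets $G_1,\dots,G_\omega\subseteq A$, a real number $\theta$, and decision trees $g_1,\dots,g_\omega$ with real leaf values, where $g_k$ tests only features in $G_k$. Its score is*

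$$S(x)=\theta+\sum_{k=1}^{\omega}g_k(x). \tag{1}$$

*Its classification is $f(x)=+1$ if $S(x)>0$, and $f(x)=-1$ otherwise.*

Unused features can be placed in one more subset with a one-leaf tree, so we assume that the subsets cover $A$. Since $X$ is finite, we may also lower $\theta$ slightly so that $S$ never vanishes and $f$ is unchanged.

The two-class naïve Bayes combination of [1], with Laplace-corrected estimates, is the case

$$g_k(x)=\log\frac{\hat P(+1\mid\pi_{G_k}x)}{\hat P(-1\mid\pi_{G_k}x)},\qquad \theta=-(\omega-1)\log\frac{\hat P(+1)}{\hat P(-1)}. \tag{2}$$

Ties may go to either fixed class, by shifting $\theta$. Weighted voting, distribution summation, conjunction and disjunction also have the form (1).

A *membership query* returns $f(x)$ for a chosen $x$. An *equivalence query* submits a hypothesis $h$, given as a circuit. It returns either confirmation that $h=f$ or an arbitrary instance on which they differ. The problem is as follows:

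*Given query access to the classification $f$ of an unknown mutually exclusive forest, and a bound on the rank of its trees, construct a classifier equal to $f$ on all of $X$. The subsets, their number and the scores are not given.*

We also consider *PAC learning with membership queries*. Here random labeled examples from an unknown, arbitrary distribution $D$ replace the equivalence queries. The output must have error at most $\varepsilon$ under $D$ with probability at least $1-\delta$. All time bounds also apply to evaluating the output.

## 4. A Simplification Method for Mutually Exclusive Forests

Suppose that all trees have rank at most $\rho\ge1$. The method has three components: a classifier for a set of simple instances called the *core*, a test that accepts only core instances, and a rule for moving toward the core.

Throughout, a *polynomial* is a real polynomial in the indicators $\mathbf 1[x_i=v]$. Put $d=8\rho+6$. Let $\phi(x)\in\{0,1\}^N$ list the values at $x$ of all monomials of degree at most $d$, so that $N\le(nq+1)^d$. The sign of a polynomial of degree at most $d$ is then a halfspace in $\phi(x)$. We use the following result.

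**Fact 1 (Maass and Turán [23]).** *There is a deterministic algorithm that exactly learns any halfspace on $\{0,1\}^N$ from equivalence queries alone. Its hypotheses are halfspaces. Its total time, and hence its number of counterexamples, is at most a polynomial $M(N)$, regardless of the weights of the target.*

We call a copy of this algorithm, paused at its current hypothesis, a *halfspace learner*.

### 4.1 The Core

**Lemma 1: Trees and Polynomials**

*Let $T$ be a tree of rank at most $r$.*

1. *If a set $K$ contains at most one instance from each leaf of $T$, then every function $K\to\mathbb R$ agrees on $K$ with a polynomial of degree at most $r$.*
2. *Suppose that each leaf $\lambda$ carries a polynomial $h_\lambda$ of degree at most $e$. Then some polynomial $H$ of degree at most $e+r$ has the same sign as $h_\lambda(x)$ whenever $x$ reaches $\lambda$ and $h_\lambda(x)\ne0$.*

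The projections onto $G_k$ that reach a given leaf of $g_k$ form a Cartesian product of sets of values. If this product is nonempty, it contains its coordinatewise minimum, which we call the *corner* of the leaf.

**Definition 2: Loose Subsets and the Core**

*The subset $G_k$ is loose at $x$ if $\pi_{G_k}x$ is not the corner of the leaf that it reaches. The core is the set of instances at which at most two subsets are loose.*

The all-zero instance belongs to the core. The core may be exponentially large, but it has a low-degree description.

**Lemma 2: The Core Has Low Degree**

1. *The core is the zero set in $X$ of a polynomial $Q$ of degree at most $6\rho+6$.*
2. *There is a polynomial $P$ of degree at most $7\rho+4$ such that $f(x)P(x)>0$ for every $x$ in the core.*

By part 2, one halfspace learner can learn $f$ on the core. We call it the *core learner*.

Part 1 supplies the test. Let $V$ be the linear span of the vectors $\phi(z)$ of some core instances $z$. The polynomial $Q$ defines a linear functional that vanishes on $V$. Therefore

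$$\phi(x)\in V\quad\Longrightarrow\quad x\text{ belongs to the core}. \tag{3}$$

The test does not require knowledge of $Q$.

### 4.2 Ordering the Neighbors

A *substitution* $\alpha$ assigns values to at most two features, and $x[\alpha]$ denotes the result of applying it to $x$. The empty substitution is allowed. The class of $x[\alpha]$ may depend on every tree. In a comparison between two such instances, however, all but four trees cancel.

**Lemma 3: Comparisons Have Low Degree**

*For substitutions $\alpha,\beta$, let $c_{\alpha\beta}(x)=+1$ if $S(x[\alpha])\ge S(x[\beta])$, and $-1$ otherwise. Then $c_{\alpha\beta}$ is the sign of a polynomial of degree at most $8\rho$.*

For each pair of distinct substitutions, taken in one fixed order $(\alpha,\beta)$, we keep a halfspace learner for $c_{\alpha\beta}$. We call it a *comparator*. There are at most $(nq+1)^4$ comparators.

A *move* at $x$ lowers the value of one feature. The *neighborhood* $B(x)$ consists of $x$ and the instances obtained from it by one move, or by two moves on different features. Each member is $x[\alpha]$ for a unique substitution $\alpha$ consisting of moves.

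The comparators define a tournament on $B(x)$. If the comparator for $(\alpha,\beta)$ predicts $+1$ on $\phi(x)$, then $x[\alpha]$ *beats* $x[\beta]$; otherwise $x[\beta]$ beats $x[\alpha]$.

**Definition 3: Faithful Tournament**

*The tournament at $x$ is faithful if every positive member of $B(x)$ beats every negative member.*

Faithfulness can be checked by membership queries, and any violation gives a counterexample for a comparator. It places no condition on two instances of the same class, whose order the labels do not reveal.

### 4.3 The Simplification Step

For $x\ne0$, the instance $\mathrm{Next}(x)$ is computed from the comparators alone:

1. Sort $B(x)$ by the number of wins, with more wins placed higher and ties broken by a fixed rule.
2. If $x$ is at an end of this order, return the one instance adjacent to it.
3. Otherwise let $x^+$ and $x^-$ be the instances immediately above and below $x$. Call a move $\mu$ *rising* if $x[\mu]$ is above $x$, and *falling* otherwise. Say that a rising move $\mu$ *yields to* a falling move $\nu$ if they change different features and $x[\mu,\nu]$ is below $x$.
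4. Return $x^+$ if there are rising moves $\mu,\mu'$, possibly equal, such that for every falling move $\nu$ at least one of $\mu,\mu'$ yields to $\nu$. Otherwise return $x^-$.

In a faithful tournament the choice between $x^+$ and $x^-$ matters only when the class boundary lies next to $x$. Step 4 then determines on which side the moves that leave the score unchanged are located. Such a move cannot undo a move made in another subset.

**Lemma 4: The Step Preserves the Class**

*If the tournament at $x$ is faithful and $x$ is outside the core, then $f(\mathrm{Next}(x))=f(x)$.*

The lemma needs no margin and no bound on the leaf values. Its contrapositive is equally useful: if a faithful tournament produces a change of class, then $x$ is certified to be in the core.

### 4.4 Classification of an Unlabeled Instance

The current hypothesis $h$ classifies $x$ as follows:

A. While $\phi(x)\notin V$, replace $x$ by $\mathrm{Next}(x)$.

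B. Return the prediction of the core learner on $\phi(x)$.

The space $V$ always contains $\phi(0)$, and each step lowers $\sum_i x_i$. Hence there are at most $n(q-1)$ steps. Classification makes no queries.

### 4.5 Training

Figure 1 gives the training procedure. Each counterexample improves exactly one component.

```
Initialize the core learner and all comparators
V := span of phi(0)
WHILE the equivalence query for h returns a counterexample x
    Let x^0 = x, x^1, ..., x^L be the instances visited by h
    Query the class of each of them
    IF f(x^L) = f(x^0)
        (a) Give x^L to the core learner as a counterexample
    ELSE
        Choose j with f(x^j) different from f(x^(j+1))
        Query the class of every member of B(x^j)
        IF a negative member beats a positive member
            (b) Give x^j to their comparator as a counterexample
        ELSE
            (c) Add phi(x^j) to the spanning set of V
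RETURN h
```

Figure 1: The training procedure

**Theorem 1: Learning with an Unknown Partition**

*Let $f$ be the classification of a two-class mutually exclusive forest on $n$ features with at most $q$ values each. Suppose that its trees have rank at most $\rho\ge1$, with arbitrary real leaf values. Given $\rho$, the procedure of Figure 1 exactly learns $f$ from membership and equivalence queries, deterministically, in time $(nq)^{O(\rho)}$.*

*Consequently, $f$ is PAC learnable with membership queries under every distribution in time $(nq)^{O(\rho)}\varepsilon^{-1}\log(2/\delta)$. For trees with at most $s\ge2$ leaves one may take $\rho=\lfloor\log s\rfloor$.*

In particular, a two-class naïve Bayes combination of any number of disjoint rank-one trees, of any length, is learnable in polynomial time.

## 5. Complexity Study

This section examines the source of the quasi-polynomial cost and the role of disjointness. All features are binary.

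### 5.1 A Known Partition

**Theorem 2: Learning with a Known Partition**

*If the subsets $G_1,\dots,G_\omega$ are given, a two-class mutually exclusive forest on $n$ binary features, with at most $s$ leaves per tree and arbitrary real leaf values, is exactly learnable from membership and equivalence queries in time polynomial in $n$ and $s$.*

### 5.2 The Cost of an Unknown Partition

A *$k$-junta* on $m$ bits is a Boolean function of at most $k$ unknown bits. The best known time for learning it from examples under arbitrary distributions is $m^{O(k)}$. We reduce this problem to ours under the following assumption.

**Assumption S.** *There is a polynomial-time signature scheme for $m$-bit messages, with security parameter $m$, deterministic stateless signing and perfect correctness, that is secure in the following sense. Every circuit family of size $m^{O(\log m)}$, given the verification key and a signing oracle, signs a new message with probability $o(1)$.*

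Standard constructions provide such a scheme from one-way functions that are subexponentially secure against circuits [24].

**Theorem 3: Reduction from Juntas**

*Under Assumption S there is an integer $c$ with the following property. Let $n=m^c$ and $3\le k\le\log m$. Consider conjunctions of mutually exclusive ODTs on $n$ binary features, each of rank at most $k+1$ and with at most $n$ leaves.*

*Suppose that these are PAC learnable with membership queries, for $\varepsilon=\delta=1/20$, in time $T\le n^{O(\log n)}$. Then, for all large $m$, $k$-juntas on $m$ bits are PAC learnable from examples alone, for $\varepsilon=\delta=1/10$, in time $\mathrm{poly}(m,T)$.*

*The first learner may use any form of hypothesis. It need only succeed on distributions for which the target partition is classification-preservation.*

Thus, under Assumption S, an exponent $o(\log n)$ for trees with $n$ leaves would give time $m^{o(\log m)}$ for logarithmic juntas.

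Vardi's Assumption 2.1 in [20] states that LWE in dimension $\ell$, with modulus $\ell^2$ and the noise and sample parameters specified there, has no $2^{o(\ell)}$-time distinguisher. His Theorem 3.1(ii) shows that, under this assumption, $\lfloor\log m\rfloor$-juntas cannot be PAC learned from examples, with $\varepsilon=\delta=1/10$, in time $m^{o(\log m/(\log\log m)^2)}$. Taking $k=\lfloor\log m\rfloor$ in Theorem 3 gives the following.

**Corollary 1: Near-Optimality**

*Under Assumption S and this LWE assumption, two-class mutually exclusive forests of ODTs on $n$ binary features, with at most $n$ leaves per tree, are not PAC learnable with membership queries in time $n^{o(\log n/(\log\log n)^2)}$.*

By Theorem 2, this superpolynomial cost disappears when the partition is revealed.

### 5.3 Overlapping Subsets

**Theorem 4: Two Trees per Feature**

*Consider conjunctions of ODTs of rank at most 2 on $n$ binary features, in which each feature is used by at most two trees. Suppose that they are PAC learnable with membership queries in time $T(n,\varepsilon,\delta)$. Then $R$-term DNF formulas on $m$ variables are learnable in the same model in time $\mathrm{poly}(m,R)\,T(mR,\varepsilon,\delta)$.*

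With one tree per feature, Theorem 1 learns the same kind of ensemble in polynomial time.

### 5.4 Discussions

Table 1 collects the results.

Table 1: Query learning of two-class ensembles on $n$ binary features, with at most $n$ leaves per tree

| Feature subsets | Complexity |
|---|---|
| Disjoint and known | Polynomial |
| Disjoint and unknown, bounded rank | Polynomial |
| Disjoint and unknown | $n^{O(\log n)}$; nearly optimal under the assumptions of Corollary 1 |
| Each feature in at most two trees | At least as hard as DNF with queries |

The method has three advantages:

1. It assumes nothing about the distribution, including independence of the features.
2. Its running time does not depend on the margin or on the precision of the leaf values.
3. The number of trees does not enter the exponent.

It also has limitations:

1. It needs correct membership answers from a target that is exactly a mutually exclusive forest. It does not solve the problem, posed in [1], of finding the best partition for an arbitrary training set.
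2. Its output is not a forest, so it lacks the interpretability of one.
3. The constant in the exponent is large. The result concerns computational complexity, and we make no claim of practical speed.

## 6. Conclusions

We have shown that two-class ensembles of mutually exclusive trees can be learned with queries, under every distribution, without finding their partition. The time is quasi-polynomial for polynomial-size trees and polynomial for bounded rank. Under cryptographic assumptions the quasi-polynomial exponent is nearly optimal, and the superpolynomial cost is due to the unknown partition.

Three issues remain open: whether the result extends to three or more classes, whether noisy answers can be tolerated, and when the hypothesis can itself be a small mutually exclusive forest. The first appears to need a new simplification step, because Lemma 4 relies on the linear order of a single score.

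## References

1. L. Rokach, Genetic algorithm-based feature set partitioning for classification problems, Pattern Recognition 41 (2008).
2. L. Rokach and O. Maimon, Feature set decomposition for decision trees, Intelligent Data Analysis 9 (2005).
3. A. Bogdanov and B. Wang, Learning and testing variable partitions, ITCS 2020, arXiv:2003.12990.
4. A. Ehrenfeucht and D. Haussler, Learning decision trees from random examples, Information and Computation 82 (1989).
5. A. Blum, Rank-r decision trees are a subclass of r-decision lists, Information Processing Letters 42 (1992).
6. N. H. Bshouty, Exact learning Boolean functions via the monotone theory, Information and Computation 123 (1995).
7. D. Angluin, Queries and concept learning, Machine Learning 2 (1988).
8. M. Minsky and S. Papert, Perceptrons, MIT Press, 1969.
9. L. Hellerstein and R. A. Servedio, On PAC learning algorithms for rich Boolean function classes, Theoretical Computer Science 384 (2007).
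10. J. C. Jackson, An efficient membership-query algorithm for learning DNF with respect to the uniform distribution, J. Computer and System Sciences 55 (1997).
11. A. Gheorghiu, Efficient agnostic learning of DNFs with queries, arXiv:2612.45248.
12. D. Angluin, L. Hellerstein and M. Karpinski, Learning read-once formulas with queries, J. ACM 40 (1993).
13. N. H. Bshouty, T. R. Hancock, L. Hellerstein and M. Karpinski, An algorithm to learn read-once threshold formulas, and transformations between learning models, Computational Complexity 4 (1994).
14. N. H. Bshouty, T. R. Hancock and L. Hellerstein, Learning Boolean read-once formulas over generalized bases, J. Computer and System Sciences 50 (1995).
15. T. R. Hancock, M. Golea and M. Marchand, Learning nonoverlapping perceptron networks from examples and membership queries, Machine Learning 16 (1994).
16. A. R. Klivans and R. A. Servedio, Learning DNF in time $2^{\tilde O(n^{1/3})}$, J. Computer and System Sciences 68 (2004).
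17. J. Alman, S. Nadimpalli, S. Patel and R. A. Servedio, DNF learning via locally mixing random walks, STOC 2025, arXiv:2505.18839.
18. M. Kearns, M. Li, L. Pitt and L. Valiant, On the learnability of Boolean formulae, STOC 1987.
19. D. Angluin and M. Kharitonov, When won't membership queries help?, J. Computer and System Sciences 50 (1995).
20. G. Vardi, Hardness of learning juntas and decision trees from subexponential LWE, arXiv:2611.41514.
21. D. Helmbold, R. Sloan and M. K. Warmuth, Learning integer lattices, SIAM J. Computing 21 (1992).
22. D. Angluin, Learning regular sets from queries and counterexamples, Information and Computation 75 (1987).
23. W. Maass and G. Turán, How fast can a threshold gate learn?, in Computational Learning Theory and Natural Learning Systems, Vol. I, MIT Press, 1994.
24. O. Goldreich, Foundations of Cryptography, Vol. II, Cambridge University Press, 2004, Chapter 6.

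## Appendix: Proofs

### A.1. Proof of Lemma 1

We use induction on the size of $T$. Both claims are immediate for a single leaf. Otherwise the root has a subtree $T_1$ of rank at most $r-1$, and its other subtree $T_0$ has rank at most $r$. Let $\tau(x)$ be the indicator that $x$ is sent to $T_1$. It is a sum of indicators $\mathbf 1[x_i=v]$, so it has degree at most 1.

For part 1, let $u:K\to\mathbb R$, and let $K_b$ be the part of $K$ sent to $T_b$. By induction, some $p_0$ of degree at most $r$ agrees with $u$ on $K_0$. Again by induction, some $p_1$ of degree at most $r-1$ agrees with $u-p_0$ on $K_1$. Then $p_0+\tau p_1$ agrees with $u$ on $K$.

For part 2, let $H_0,H_1$ be the polynomials for the subtrees, of degrees at most $e+r$ and $e+r-1$. Put $H=H_0+C\tau H_1$. If $x$ is sent to $T_0$, then $H(x)=H_0(x)$. If $x$ is sent to $T_1$ and its leaf polynomial is nonzero at $x$, then $H_1(x)$ is nonzero and has the required sign. Since $X$ is finite, one sufficiently large $C$ works for all such $x$. ∎

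### A.2. Proof of Lemma 2

Let $K_k$ be the set of corners of $g_k$. Each corner reaches its own leaf, so $G_k$ is loose at $x$ exactly when $\pi_{G_k}x\notin K_k$. We apply Lemma 1 on the space of projections onto $G_k$ to construct two polynomials.

First, part 1 gives a polynomial $p_k$ of degree at most $\rho$ with

$$p_k(x)=g_k(x)\quad\text{whenever }G_k\text{ is not loose at }x. \tag{4}$$

Second, let $z\notin K_k$ be a projection. It differs in some feature from the corner of its leaf. Split that leaf by a test that separates the two. The new tree has rank at most $\rho+1$, and the members of $K_k\cup\{z\}$ reach distinct leaves. Hence some polynomial $e_z$ of degree at most $\rho+1$ vanishes on $K_k$ and equals 1 at $z$. The polynomial

$$w_k=\sum_{z\notin K_k}e_z^2$$

has degree at most $2\rho+2$. It is positive when $G_k$ is loose and zero otherwise.

For part 1, take

$$Q=\sum_{i<j<k}w_iw_jw_k.$$

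All terms are nonnegative, and some term is positive exactly when at least three subsets are loose. The degree is at most $6\rho+6$.

For part 2, let $I\subseteq\{1,\dots,\omega\}$ with $|I|\le2$, and define

$$S_I=\theta+\sum_{k\notin I}p_k+\sum_{k\in I}g_k.$$

Running the trees indexed by $I$ one after another gives a tree of rank at most $2\rho$. On each of its leaves, $S_I$ equals a polynomial of degree at most $\rho$. By Lemma 1, some polynomial $H_I$ of degree at most $3\rho$ has the sign of $S_I$ wherever $S_I\ne0$. Put

$$P=\sum_{|I|\le2}C^{|I|}\Big(\prod_{k\in I}w_k\Big)H_I. \tag{5}$$

Its degree is at most $2(2\rho+2)+3\rho=7\rho+4$.

Fix $x$ in the core, and let $J$ index its loose subsets. By (4), $S_J(x)=S(x)\ne0$, so $f(x)H_J(x)>0$. The terms of (5) with $I\not\subseteq J$ vanish at $x$. Viewed as a polynomial in $C$, the value $P(x)$ therefore has leading coefficient $H_J(x)\prod_{k\in J}w_k(x)$, whose sign is $f(x)$. The core is finite, so one sufficiently large $C$ works for every core instance. ∎

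### A.3. Proof of Lemma 3

Together, $\alpha$ and $\beta$ assign at most four features. Since the subsets are disjoint, at most four trees use any of these features. All other trees cancel in $S(x[\alpha])-S(x[\beta])$.

The difference is thus a signed sum of at most eight functions of the form $g_k(x[\alpha])$ or $g_k(x[\beta])$. Each is computed from $x$ by a tree of rank at most $\rho$. Running them one after another gives a tree of rank at most $8\rho$, on whose leaves $c_{\alpha\beta}$ is constant. Apply part 2 of Lemma 1 with the constants $\pm1$. ∎

### A.4. Proof of Lemma 4

If $G_k$ is loose at $x$, some feature in $G_k$ has a value larger than its value at the corner. Lowering it to the corner value keeps $x$ in the same leaf of $g_k$, because the leaf is a Cartesian product. Call such a move *free*. If $\eta$ is a free move in $G_k$, and $\nu$ is any move on a feature outside $G_k$, then disjointness gives

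$$f(x[\eta])=f(x),\qquad f(x[\eta,\nu])=f(x[\nu]). \tag{6}$$

Since $x$ is outside the core, there are free moves $\eta_1,\eta_2,\eta_3$ in three different subsets.

Suppose that $B(x)$ has $b$ negative members. By faithfulness, each positive member has at least $b$ wins and each negative member has at most $b-1$. Hence all positive members are above all negative members in the sorted order.

The members of class $f(x)$ thus form an interval of the order. This interval contains both $x$ and $x[\eta_1]\ne x$, so at least one instance adjacent to $x$ has class $f(x)$. This proves the lemma when $x$ is at an end of the order, and also when $f(x^+)=f(x^-)$.

In the remaining case $f(x^+)=+1$ and $f(x^-)=-1$. Consequently,

$$\text{every member above }x\text{ is positive, and every member below }x\text{ is negative}. \tag{7}$$

**Case 1: $f(x)=+1$.** By (6) and (7), the moves $\eta_1,\eta_2$ are rising. Let $\nu$ be any falling move, so that $f(x[\nu])=-1$. At least one $\eta\in\{\eta_1,\eta_2\}$ lies in a different subset from $\nu$. By (6), $x[\eta,\nu]$ is negative, and by (7) it is below $x$. Thus $\eta$ yields to $\nu$. The condition in step 4 holds with $\eta_1,\eta_2$, and the rule returns the positive instance $x^+$.

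**Case 2: $f(x)=-1$.** By (6) and (7), the moves $\eta_1,\eta_2,\eta_3$ are falling. Let $\mu,\mu'$ be any rising moves, so that $x[\mu]$ and $x[\mu']$ are positive. At least one $\eta\in\{\eta_1,\eta_2,\eta_3\}$ lies in a subset that contains the feature of neither $\mu$ nor $\mu'$. By (6), both $x[\mu,\eta]$ and $x[\mu',\eta]$ are positive, and by (7) both are above $x$. Thus neither $\mu$ nor $\mu'$ yields to $\eta$. The condition in step 4 fails, and the rule returns the negative instance $x^-$. ∎

### A.5. Proof of Theorem 1

Lemmas 2 and 3 provide fixed target halfspaces on $\{0,1\}^N$ for the core learner and the comparators, since all the degrees involved are at most $d$. We maintain two invariants:

1. $V$ is spanned by vectors $\phi(z)$ of core instances $z$.
2. Every example given to a halfspace learner is a true counterexample for its target.

They hold initially, because $0$ is in the core. Consider the three updates in Figure 1.

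**Update (a).** The walk stopped because $\phi(x^L)\in V$, so $x^L$ is in the core by (3). The target of the core learner therefore has value $f(x^L)=f(x)$ at $\phi(x^L)$. Its current prediction there is $h(x)\ne f(x)$. The counterexample is valid.

**Update (b).** A positive instance has a strictly larger score than a negative instance. The two queried classes thus determine the true value of the relevant comparison at $x^j$, and the comparator predicted the opposite. The counterexample is valid.

**Update (c).** The tournament at $x^j$ is faithful, but $f(\mathrm{Next}(x^j))\ne f(x^j)$. By Lemma 4, $x^j$ is in the core, so the first invariant is preserved. The walk did not stop at $x^j$, so $\phi(x^j)\notin V$ before the update. The dimension of $V$ therefore increases.

By Fact 1, each halfspace learner is updated at most $M(N)$ times. Update (c) occurs at most $N$ times. The number of counterexamples is at most

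$$U=N+\big((nq+1)^4+1\big)M(N)=(nq)^{O(\rho)}.$$

Hence the procedure stops, and it stops only when $h=f$.

Each round evaluates at most $nq$ tournaments, each on at most $(nq+1)^2$ instances. It performs at most $nq$ span tests, by Gaussian elimination over the rationals on vectors with entries 0 and 1. The time per round and the circuit size of $h$ are therefore polynomial in $N$. The polynomials $P$ and $Q$ and the leaf values appear only in the analysis.

For PAC learning we use the standard simulation [7]. Replace each equivalence query by a test on $\lceil\varepsilon^{-1}\ln((U+1)/\delta)\rceil$ fresh examples. Return a misclassified example if there is one, and otherwise stop. A hypothesis with error above $\varepsilon$ passes with probability at most $\delta/(U+1)$. At most $U+1$ hypotheses are tested, so a union bound completes the proof. ∎

### A.6. Proof of Theorem 2

We use Bshouty's theorem [6]: a Boolean decision tree with $s$ leaves on $n$ binary features is exactly learnable from membership and equivalence queries in time $\mathrm{poly}(n,s)$.

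For an instance $z$ and an assignment $u$ to $G_k$, let $t_{k,z}(u)$ be the class of the instance that equals $u$ on $G_k$ and $z$ elsewhere. This is the sign of $g_k(u)$ plus a constant. It is therefore a Boolean tree with at most $s$ leaves, and we can answer membership queries for it.

For each $k$, keep a list of instances called *contexts*, initially empty. For each context $z$, run Bshouty's algorithm on $t_{k,z}$, paused at its next equivalence query. The *profile* of $u$ is the list of values $t_{k,z}(u)$ over the contexts. It depends only on the leaf reached by $u$, so there are at most $s$ profiles.

Also keep, for each $k$, an initially empty list of *representatives*. These are assignments to $G_k$ with distinct profiles. Their profiles are maintained by membership queries, and remain distinct when contexts are added.

The hypothesis predicts the profile of each $\pi_{G_k}x$ using the current tree hypotheses. If some predicted profile has no representative, it returns $+1$. Otherwise the selected representatives form an instance $r(x)$. The hypothesis encodes the selection by an indicator vector in $\{0,1\}^{\omega s}$ and applies a halfspace learner. By (1), $f(r(x))$ is a halfspace in this vector. We restart that learner whenever a representative is added.

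On a counterexample $x$, query the true profiles of its projections and use the first applicable case:

1. If a predicted profile is wrong, give a counterexample to a tree learner that erred.
2. If the profile of some $\pi_{G_k}x$ has no representative, add this projection as a representative.
3. If $f(r(x))=f(x)$, give the selection vector to the halfspace learner as a counterexample.
4. Otherwise change $x$ into $r(x)$ one subset at a time, querying each intermediate instance. The class changes at some subset $G_k$. The instance $z$ at that step satisfies $t_{k,z}(\pi_{G_k}x)\ne t_{k,z}(\pi_{G_k}r(x))$. Add $z$ as a context for $k$.

Case 4 separates two assignments that had the same profile, so it occurs at most $s-1$ times per subset. Case 2 occurs at most $s$ times per subset. Hence there are at most $\omega s$ tree learners and at most $\omega s$ restarts. Cases 1 and 3 then occur polynomially often, by [6] and Fact 1. We may assume that the subsets are nonempty, so $\omega\le n$ and the total time is polynomial. ∎

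### A.7. Proof of Theorem 3

Let $J$ be the unknown junta on $u\in\{0,1\}^m$, and let $D$ be the distribution of its examples.

**Signing the examples.** This step follows [19]. Generate a pair of keys. Encode the verification circuit as a 3-CNF formula $\Psi(z)$, where $z$ consists of a message $u$, a signature and the wire values. The formula is satisfied exactly when the wire values are correct and the signature is accepted. With the signing key we can compute, for every $u$, a satisfying assignment $z(u)$.

The *constraints* are the clauses of $\Psi$ together with the condition $J(u)=+1$. Each involves at most $k$ variables. By adding unused variables and empty, always satisfied constraints, we may assume that there are exactly $R=m^b$ variables and $R$ constraints. Here $b\ge1$ is an integer depending only on the signature scheme. The added variables are 0 in $z(u)$.

**Hiding the copies.** Replace each variable $z_i$ by $Rm$ features, called its *copies*. Thus $n=R^2m=m^{2b+1}$. Let $E(z)$ be the instance in which every copy of $z_i$ has the value $z_i$.

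For each $i$, divide its copies uniformly at random into $R$ *slots* $(i,1),\dots,(i,R)$ of size $m$. The subset belonging to constraint $j$ is the union of the slots $(i,j)$ for which $z_i$ occurs in that constraint. Every remaining slot is a subset by itself. These subsets are disjoint.

The tree of a subset checks that each of its slots is constant. If the subset belongs to a constraint, the tree also checks that the slot values satisfy it. Let $f$ be the conjunction of all these trees. It has the form (1), with leaf values 0 for acceptance and $-1$ for rejection, and $\theta=1/2$. For every choice of slots,

$$f(E(z))=+1\iff \Psi(z)\text{ holds and }J(u)=+1. \tag{8}$$

Each tree reads its slots one after another in a fixed order, and rejects at the first inconsistency. It is oblivious, with at most $km$ levels of tests and at most $2^k$ internal nodes on each level. It therefore has at most $km2^k+1\le n$ leaves.

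To bound the rank, observe that a slot contributes one branching test, followed by chains of tests that each have a rejecting leaf. The maximum rank $r_j$ for $j$ slots thus satisfies $r_0=0$ and $r_j\le\max(r_{j-1},1)+1$. Hence every tree has rank at most $k+1$.

**The distribution.** Let $D'$ be the distribution of $E(z(u))$ for $u\sim D$. By (8), the class of this instance is $J(u)$, which is determined by its projection onto the subset of the junta constraint. On the support of $D'$, the posterior of that subset gives probability zero to the wrong class. Every subset gives positive probability to the correct class. The naïve Bayes combination is therefore exact, and the partition is classification-preservation. (If only one class occurs, this is trivial.)

**The simulation.** Run the assumed learner for at most $T$ steps, as follows.

- When it requests an example, draw $(u,J(u))$ and supply $(E(z(u)),J(u))$.
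- When it queries $x$, check whether $x=E(z)$ for some $z$ that satisfies $\Psi$ and whose message $u$ occurred in an earlier example. If so, answer $J(u)$. Otherwise answer $-1$.

If the learner returns $h$, output the classifier $u\mapsto h(E(z(u)))$, with the evaluation of $h$ also limited to $T$ steps. This takes time $\mathrm{poly}(m,T)$. The simulation never uses the slots, so its queries are independent of them.

A simulated answer can be wrong in only two ways.

First, the query may be $E(z)$, where $z$ satisfies $\Psi$ and has a new message. This is a forgery. The junta examples and the learner's coins are independent of the keys, so they can be fixed by averaging. Up to the last query, the simulation then becomes a circuit of size $m^{O(\log m)}$ that needs only the verification key and a signing oracle. By Assumption S, a forgery occurs with probability $o(1)$, uniformly over $J$ and $D$.

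Second, the copies of some variable may disagree in the query although every slot is constant. Fix such a query and such a variable. The copies with value 1 must then form a union of slots. This is possible only if their number is $am$ with $0<a<R$, and in that case it has probability

$$\frac{\binom Ra}{\binom{Rm}{am}}\le\binom Ra^{1-m}\le2^{1-m}.$$

Here we used $\binom{Rm}{am}\ge\binom Ra^m$, which follows by choosing $a$ elements from each of $m$ groups of size $R$. Since the queries are independent of the slots, the second kind of error has total probability at most $T2^{1-m}=o(1)$.

Couple the simulation with a run that has the true membership oracle for $f$, using the same examples and coins. The runs coincide unless a simulated answer is wrong. For every choice of keys and slots, the true run has error at most $1/20$ under $D'$ with probability at least $19/20$. The error of our output under $D$ equals the error of $h$ under $D'$. The failure probability is thus at most $1/20+o(1)\le1/10$ for large $m$. ∎

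### A.8. Proof of Theorem 4

By negating the labels, it suffices to learn a CNF formula $F$ with $R$ clauses on $z_1,\dots,z_m$. Introduce features $x_{ij}$ for $i\le m$ and $j\le R$.

For each clause $j$, take an ODT of rank at most 1 that evaluates the clause on $x_{1j},\dots,x_{mj}$. For each variable $i$, take an ODT of rank at most 2 that checks $x_{i1}=\dots=x_{iR}$. Each feature is used by at most two trees. Let $f$ be their conjunction, and let $E(z)$ be the instance with $x_{ij}=z_i$ for all $i,j$.

Then $f(E(z))=F(z)$, and $f(x)=-1$ outside the image of $E$. Examples and membership queries for $f$ can therefore be simulated exactly from those for $F$. If the learner returns $h$, the classifier $z\mapsto h(E(z))$ has the same error for $F$ as $h$ has for $f$ under the induced distribution. ∎
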